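\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Uniform recovery of block-sparse positive vectors\\ from an optimal number of Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace{0.1in}

We consider under-determined Gaussian linear systems whose solution is nonnegative and occupies a fraction $\beta$ of $n$ blocks of length $d$. Stojnic showed that, for long blocks, nonnegative $\ell_2/\ell_1$-optimization recovers \emph{one fixed} such vector when the ratio $\alpha$ of equations to unknowns exceeds $\beta+\frac12\beta(1-\beta)$. We give a polynomial-time algorithm that recovers \emph{all} such vectors simultaneously, from fewer equations. If $d$ is a large constant, it succeeds for $\alpha>\beta+\frac14\beta(1-\beta)$. If $d\geq Cn^2$, it succeeds for every $\alpha>\beta$, where only the constant $C$ depends on $\alpha$ and $\beta$. The last condition cannot be improved even when the support is known, and it is half of what any decoder needs for vectors with arbitrary signs. Recovery is exact without noise and stable under arbitrary noise.

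\vspace{0.2in}\noindent{\bf Index Terms: Compressed sensing; block-sparse vectors; nonnegativity; strong thresholds; Gaussian comparison.}

\section{Introduction}

The basic problem of compressed sensing is to find a vector $x\in\R^N$ with at most $K$ nonzero entries from the $M\le N$ linear equations
\begin{equation}
y=Ax.\label{eq:system}
\end{equation}
We work in the linear regime $M=\alpha N$, $K=\beta N$. Throughout, a \emph{Gaussian matrix} has independent $\mathcal N(0,1/N)$ entries, and $A$ is such a matrix. By \cite{CRT,Donoho}, minimizing $\|x\|_1$ subject to (\ref{eq:system}) then finds $x$ if $\beta$ is small enough in terms of $\alpha$. Precise results for nonnegative $x$ are given in \cite{DT}.

There are two kinds of guarantee. A \emph{weak} guarantee concerns a vector $x$ fixed before $A$ is drawn. A \emph{strong}, or uniform, guarantee says that one matrix works for every $x$, including those chosen with knowledge of $A$. The first kind needs $M\ge K$. For vectors with arbitrary signs the second needs $M\geq\min(2K,N)$, since otherwise the kernel of $A$ contains a nonzero difference of two $K$-sparse vectors. The known efficient methods for Gaussian matrices generally need a good deal more.

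This paper shows that uniformity has asymptotically no cost for nonnegative vectors supported on long blocks, even if the decoder has to be efficient. Section \ref{sec:pos} introduces these vectors and reviews what is known about them. Section \ref{sec:anal} constructs and analyzes the decoder, and ends with the main results, Theorem \ref{thm:main} and Corollary \ref{cor}. Section \ref{sec:conc} says what remains open.

\section{Block-sparse positive vectors}\label{sec:pos}

Split the $N=nd$ coordinates into $n\ge2$ blocks of length $d$. Let $1\le k\le\beta n$ and $K=kd$, and put
\[
\Sigma=\{x\in\R^N:\ x\ge0,\ \text{at most $k$ blocks of $x$ are nonzero}\}.
\]
A superscript $(i)$ denotes the rows of a vector or matrix that lie in block $i$.

Without the sign constraint, the usual decoder minimizes $\sum_i\|x^{(i)}\|_2$. Its weak and strong thresholds were studied in \cite{SPH,StojnicBlock}. Uniform guarantees of the right order of magnitude follow from restricted isometry arguments \cite{EM,BCDH}, and \cite{KJ} gives such guarantees for nonnegative vectors without blocks. For the set $\Sigma$, Stojnic \cite{StojnicPos} analyzed the program
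\begin{equation}
\min\ \sum_{i=1}^n\|x^{(i)}\|_2\quad\text{subject to}\quad Ax=y,\quad x\ge0.\label{eq:l21}
\end{equation}
His result can be written as follows.

\begin{theorem}[\cite{StojnicPos} Weak threshold of (\ref{eq:l21})]
Let $d$ be fixed, $k=\beta n$ and $n\to\infty$. With $g$ standard normal in $\R^d$, put
\[
\alpha_w=\frac1d\min_{t\ge0}\Big\{\beta(d+t^2)+(1-\beta)\,\mathbb E(\|g_+\|_2-t)_+^2\Big\}.
\]
If $\alpha>\alpha_w$, then (\ref{eq:l21}) recovers any fixed $x\in\Sigma$ with probability tending to one. If $\alpha<\alpha_w$, then with probability tending to one it fails for some $x\in\Sigma$. As $d\to\infty$, $\alpha_w\to\beta+\frac12\beta(1-\beta)$.
\end{theorem}

Nonconvex methods can remove the second term for a fixed vector. Message passing with James--Stein shrinkage has a weak threshold that tends to $\beta$ as $d\to\infty$ \cite{DJM}; see also \cite{DD}. That analysis needs $x$ to be independent of $A$. The problem is also easy if $A$ can be designed, because the $n$ block sums of $x\in\Sigma$ reveal its support. Our question is what can be done efficiently, for all of $\Sigma$ at once, with a Gaussian matrix. We prove that it is enough to have
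\begin{equation}
\alpha>\beta+\kappa\,\beta(1-\beta),\qquad
\kappa=\begin{cases}1/4&\text{if } d\ge C,\\ 1/25&\text{if } d\ge Cn,\\ 0&\text{if } d\geq Cn^2,\end{cases}\label{eq:cond}
\end{equation}
where $C=C(\alpha,\beta)$. For $\beta=0.1$ the three thresholds are $0.1225$, $0.1036$ and $0.1$. The limiting weak threshold of (\ref{eq:l21}) is $0.145$, and uniform recovery with arbitrary signs needs at least $0.2$. We know of no earlier efficient decoder for Gaussian matrices that recovers all of $\Sigma$ even at the weak threshold of (\ref{eq:l21}).

The proof borrows several ideas. The decoder enumerates approximations of the support in the manner of the weak regularity lemma \cite{FK,TTV}, a strategy used for list decoding of expander codes in \cite{ST,JS}. It finds its test directions by unfolding tensors, as in \cite{RM}. The analysis reveals $A$ along adaptively chosen directions \cite{Bolthausen} and applies a Gaussian comparison inequality to the unrevealed part, as in \cite{Celentano}. The new ingredient is Lemma \ref{lem:main}, which shows that a nonnegative vector cannot hide its support from a fixed, small number of levels of such tests.

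\section{Performance analysis of a uniform decoder}\label{sec:anal}

Here is the idea. The decoder has an estimate $u\ge 0$ of $x$ and a fractional guess $p$ of the indicator $s$ of its support. Suppose that it can improve neither. Then $w=x-u$ is almost in the kernel of $A$, and $u$ is uncorrelated with $s-p$ and with several vectors built from $s-p$ and $A$. But $x$ is nonnegative, so it is correlated with $s-p$. The equation $Aw\approx0$ passes this correlation on to a Gaussian vector, from there to a second one, and so on. These correlations use up part of the Gaussian width available to $x$, and what is left is too little to put $w$ in the kernel.

\subsection{Conventions}

Let $J\in\{1,2,3\}$ number the three cases of (\ref{eq:cond}), so that $d\ge Cn^{J-1}$. For a standard normal variable $g$ put
\begin{equation}
c=1+\kappa,\quad \psi=\mathbb E(g-\tau)_+^2,\quad \lambda=3\sum_{j=0}^{J-1}c^j+2c^J,\quad
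\theta=\frac{16}{3c}\Big(\psi+\frac{\tau^2}{\lambda}\Big),\label{eq:par}
\end{equation}
with $\tau$ as in the table. The values of $\psi=(1+\tau^2)\Pr(g>\tau)-\tau e^{-\tau^2/2}/\sqrt{2\pi}$ and of $\theta$ are rounded up.
\[
\begin{array}{c|ccccc}
J&\kappa&\tau&\psi&\lambda&\theta\\\hline
1&1/4&3/4&0.1283&5.5&0.984\\
2&1/25&9/10&0.0937&8.2832&0.983\\
3&0&1&0.0754&11&0.888
\end{array}
\]
The only numerical fact that we use is $\theta<0.99$.

We decrease $\alpha$ slightly, keeping (\ref{eq:cond}), and from now on $A$ consists of the first $M=\alpha N$ rows only. (Rounding $\alpha N$ affects nothing below.) The \emph{spare} rows serve as a supply of independent Gaussian vectors. We then choose three constants, in this order. First, $\eps>0$ is small, $1/\eps$ is an integer, and
\begin{equation}
\beta':=\beta+2\eps\le1,\qquad \alpha\ge\beta'+\kappa\beta'(1-\beta')+3\eps.\label{eq:eps}
\end{equation}
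Next, $\delta>0$ is small in terms of $\eps$. Finally, $C$ is large in terms of $\delta$. Constants hidden in $O(\cdot)$ depend only on $\alpha,\beta,\eps$, and those in $O_\delta(\cdot)$ may also depend on $\delta$. An event is \emph{likely} if it fails with probability at most $e^{-C'n}$, where $C'\to\infty$ as $C\to\infty$. An intersection of $e^{O_\delta(n)}$ uniformly likely events is likely.

Products of vectors are entrywise, and a vector times a matrix scales the rows. We write $\av v=N^{-1}\sum_tv_t$ for $v\in\R^N$, and $\|v\|=\|v\|_2/\sqrt N$ for $v$ in $\R^N$ or $\R^M$. For other vectors $|\cdot|$ is the Euclidean norm, and for matrices $\|\cdot\|$ is the operator norm. Let $\cB\subset\R^N$ be the $n$-dimensional space of vectors that are constant on each block. We write $\Pi_V$ for the projection onto $V$.

We use freely the standard facts on nets, Bernstein's inequality, Gaussian concentration of Lipschitz functions, and extreme singular values of Gaussian matrices \cite{Vershynin}. In particular $\|A\|\le3$ is likely. We also need Gordon's inequality \cite{Gordon}, in the form of \cite[Theorem II.1(i)]{TOH}.

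\begin{theorem}[\cite{Gordon,TOH} Gaussian comparison]\label{thm:gordon}
Let $\tilde A$ be an $M'\times N$ Gaussian matrix and $\Omega\subset\R^N$ a compact set. Let $g\sim\mathcal N(0,I_N)$ and $g'\sim\mathcal N(0,I_{M'}/N)$ be independent. Then for every $t$,
\[
\Pr\Big(\min_{w\in\Omega}\|\tilde Aw\|<t\Big)\le2\Pr\Big(\min_{w\in\Omega}\big(|g'|\,\|w\|-\av{gw}\big)\le t\Big).
\]
\end{theorem}

A first consequence is that $\alpha>\beta$ already makes $A$ injective on $\Sigma$.

\begin{lemma}\label{lem:rip}
Let $c_0=(\sqrt\alpha-\sqrt\beta)/2$. It is likely that $\|A(x-x')\|\ge c_0\|x-x'\|$ for all $x,x'\in\Sigma$.
\end{lemma}

\begin{proof}
Fix sets of $k$ blocks containing the supports of $x$ and $x'$, and suppose they share $j$ blocks. Then $x-x'$ lies in a cone $\mathcal C$ with $jd$ free coordinates and $2(k-j)d$ coordinates of prescribed sign. Hence $\mathbb E\|\Pi_{\mathcal C}g\|^2=(jd+(k-j)d)/N\le\beta$. Unit vectors $w\in\mathcal C$ satisfy $\av{gw}\le\|\Pi_{\mathcal C}g\|$, and $|g'|$ concentrates at $\sqrt\alpha$. Apply Theorem \ref{thm:gordon} and a union bound over at most $4^n$ cones.
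\end{proof}

\subsection{Revealing the matrix}

Let $\Gamma$ be the least multiple of $1/\eps$ with $\Gamma\ge12/\delta^2$. Let $\cP$ be the set of $p\in\cB$ with values in $[\eps,1]\cap\Gamma^{-1}\mathbb Z$. It has $e^{O_\delta(n)}$ elements. Fix $p\in\cP$, and let $a_1,\dots,a_{n-1}$ be an orthonormal basis, for the norm $\|\cdot\|$, of $\cB_p=\{b\in\cB:\av{bp}=0\}$.

A \emph{word} is a sequence $\om=(l_1,\dots,l_j)$ of length $|\om|=j\in\{1,\dots,J+1\}$ with letters in $\{0,\dots,\eps^{-2}\}$. There are $O(1)$ words. The word $\om^+$ is obtained by increasing the last letter by one, and $\om l$ by appending the letter $l$. We call $\om$ the \emph{parent} of $\om^+$ and of $\om0$. Words are processed by length, and lexicographically within each length.

For words of length at most $J$, we define matrices $F_\om$ with $(n-1)^{|\om|}$ columns by
\begin{equation}
F_{(0)}=N^{-1/2}[a_1,\dots,a_{n-1}],\qquad F_{\om0}=[a_1G_\om,\dots,a_{n-1}G_\om],\qquad F_{\om^+}=pG_\om/\|p\|.\label{eq:F}
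\end{equation}
The matrix $G_\om$ has the shape of $F_\om$ and is produced by the following step. Initially $A'=A$ and $\Pi=I$.
\begin{enumerate}
\item Let $E_\om$ be the factor with orthonormal columns in the polar decomposition of $\Pi F_\om$, chosen inside the range of $\Pi$. Put $\Pi_\om=\Pi-E_\om E_\om^T$.
\item Take the polar decomposition $A'E_\om=UR_\om$ and complete $U$ to an orthogonal matrix $[U,U_\perp]$.
\item With a fresh Gaussian matrix $G'$, put
\[
G_\om=-\Pi_\om A'^TU+(I-\Pi_\om)G',\qquad L_\om=A'^TU=E_\om R_\om-\Pi_\om G_\om.
\]
\item Replace $A'$ by $U_\perp^TA'$ and $\Pi$ by $\Pi_\om$.
\end{enumerate}
The total number $T$ of columns is $O(n^J)=O(N/C)$. So the decoder can take the matrices $G'$ from the spare rows, and it can compute $G_\om$ for all $|\om|\le J$.

Suppose that, given the past, $A'$ is distributed as a Gaussian matrix times $\Pi$. Then $A'E_\om$ and $A'\Pi_\om$ are independent. By rotation invariance, $U^TA'\Pi_\om$ and $U_\perp^TA'\Pi_\om=U_\perp^TA'$ are independent Gaussian matrices times $\Pi_\om$. It follows by induction that \emph{the $G_\om$ are independent Gaussian matrices, and given all the $E_\om,R_\om,G_\om$, the final $A'$ is a Gaussian matrix times the final $\Pi$}. Moreover,
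\begin{equation}
A^TA=\sum_\om L_\om L_\om^T+A'^TA'.\label{eq:chol}
\end{equation}

Words of length $J+1$ depend on the support and are used only in the analysis. Let $s\in\cB$ take values in $\{\eps,1\}$, and put $\sigma=s-p$ and $q=1-p$. The pair $(s,p)$ is \emph{admissible} if
\[
\av s\le\beta',\qquad|\av\sigma|\le\delta,\qquad|\av{\sigma p}|\le\delta.
\]
Then $\sigma_0=\Pi_{\cB_p}\sigma$ differs from $\sigma$ by $O(\delta)$ in each entry. If $\|\sigma_0\|<\eps^2$, we call the pair \emph{degenerate} and stop the construction. Otherwise put $a=\sigma_0/\|\sigma_0\|$. The entries of $a$ are $O(1)$, and $\av a=O(\delta)$.

For $|\om|\le J$ let $b_\om$ be the $|\om|$-th tensor power of the coordinate vector of $a$ in the basis $(a_i)$. We continue the construction with single columns. For $|\om|=J$ put $F_{\om0}=aG_\om b_\om$. For $|\om|=J+1$ put $F_{\om^+}=pG_\om/\|p\|$ and $b_\om=1$. The distributional statements above and (\ref{eq:chol}) remain valid. Finally, put
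\[
e_\om=\sqrt NE_\om b_\om,\qquad\gamma_\om=\sqrt NG_\om b_\om.
\]

The decoder has indirect access to the last level through $N\times N$ matrices $B_l$ that depend only on $A$ and $p$. With $\vartheta=\av p/\|p\|$, $\Lambda_{-1}=0$ and $\Theta_0=I$, they are defined by
\begin{equation}
\Lambda_l=(A^TA\Theta_l+\vartheta\Lambda_{l-1})/\sqrt\alpha,\qquad B_l=\sqrt\alpha\,\Theta_l-\Lambda_l,\qquad\Theta_{l+1}=pB_l/\|p\|.\label{eq:B}
\end{equation}
If $\|A\|\le3$, then $\|B_l\|=O(1)$ for $l\le\eps^{-2}$.

\begin{lemma}\label{lem:frame}
For each admissible pair it is likely that the following hold up to errors of norm $O(\delta)$:
\begin{equation}
E_\om=F_\om,\qquad L_\om=\sqrt\alpha E_\om-G_\om,\label{eq:EL}
\end{equation}
and, if the pair is not degenerate,
\begin{equation}
e_{(0)}=a,\qquad e_{\om0}=a\gamma_\om,\qquad e_{\om^+}=p\gamma_\om/\|p\|,\qquad
\gamma_{\om l}=B_l(a\gamma_\om)\ \text{ for }|\om|=J.\label{eq:e}
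\end{equation}
\end{lemma}

\begin{proof}
We first show that the Gram matrix of all the $F_\om$ and $G_\om$ is likely within $O(\delta)$ of its expectation. Let $D$ consist of the column $N^{-1/2}\mathbf 1$ and the matrices $G_\om$ with $|\om|<J$. It is likely that $\|nD^{(i)T}D^{(i)}-I\|\le\delta$ for all $i$. For $J=1$ this is an identity. For $J\ge2$ it holds because $D^{(i)}$ has $O(n^{J-1})$ columns and $d\ge Cn^{J-1}\geq Cn$ rows.

Each of our matrices is of one of two types.
\begin{itemize}
\item Its $i$-th block is $D^{(i)}C_i$, with deterministic $C_i$ such that $n^{-1}\sum_iC_i^TC_i=I$.
\item It is $\phi G_\om$ or $\phi G_\om b_\om$, with $|\om|\ge J$ and a deterministic $\phi$ whose entries are $O(1)$.
\end{itemize}
For two matrices of the first type, the claim follows from the bound on $D^{(i)}$ and the Cauchy--Schwarz inequality. For two of the second type it follows from Bernstein's inequality and a net, since $T=O(N/C)$. Matrices of different types are independent, so we condition on $D$ and use the Gaussian tail bound and a net.

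Now $\mathbb EF_\om^TF_\om=I$. Also $\mathbb EF_\om^TF_{\nu}=0$ for $\om\ne\nu$: for words with the same parent because $\av{a_ip}=0$, and otherwise by independence. So the columns of the $F_\om$ together are orthonormal up to $O(\delta)$, and $E_\om=F_\om+O(\delta)$ by induction. The singular value bounds give $R_\om=\sqrt\alpha I+O(\delta)$. They also give $\|(I-\Pi_\om)G_\om\|=O(\delta)$, since $I-\Pi_\om$ has rank at most $T$ and is independent of $G_\om$. This proves (\ref{eq:EL}) and the first three relations in (\ref{eq:e}).

Let $|\nu|=J+1$. The product $L_\om^TE_\nu$ is $0$ if $\om$ comes after $\nu$, it is $R_\nu$ if $\om=\nu$, and it is $-G_\om^TE_\nu$ if $\om$ comes before $\nu$. The expectation of $G_\om^TF_\nu$ is $\vartheta$ if $\nu=\om^+$, it is $\av ab_\om=O(\delta)$ if $\nu=\om0$, and it is zero otherwise. Since $A'E_\nu=0$, (\ref{eq:chol}) gives for $|\om|=J$
\[
A^TAE_{\om l}=\sqrt\alpha L_{\om l}-\vartheta L_{\om(l-1)}+O(\delta),
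\]
where the second term is absent for $l=0$. By induction on $l$, using (\ref{eq:B}) and (\ref{eq:EL}), the columns $E_{\om l}$, $L_{\om l}$ and $G_{\om l}$ are within $O(\delta)$ of $\Theta_lF_{\om0}$, $\Lambda_lF_{\om0}$ and $B_lF_{\om0}$.
\end{proof}

\subsection{Few directions correlate with a known vector}

The decoder does not know $a$. It can nevertheless find the few directions of $a$ for which $\gamma_\om=\sqrt NG_\om b_\om$ correlates with a given vector. Let $r=\lceil36/\delta^2\rceil$.

\begin{lemma}\label{lem:rank}
The following is likely. For every $p\in\cP$, every word with $|\om|\le J$ and every $v\in\R^N$, one singular value decomposition yields a subspace $V\subset\cB_p$ of dimension at most $r$ such that
\[
|\av{\phi v\gamma_\om}|\le\|v\|\,(\delta+2\|\Pi_Va\|)
\]
for all unit vectors $a\in\cB_p$ and all $\phi\in\cB$ with entries in $[-1,1]$.
\end{lemma}

\begin{proof}
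Fix $p$ and $\om$, and identify $\cB_p$ with $\R^{n-1}$. It is likely that $\|G_\om\|\le2$. So if $n-1\le r$ we may take $V=\cB_p$. Otherwise put $G[b]=G_\om(I\otimes b)$ for $b\in\R^{n-1}$. This matrix has $t=(n-1)^{|\om|-1}$ columns, and $tr\le d$ for large $C$. Define a seminorm on $(n-1)\times r$ matrices by
\[
\mathcal M(b_1,\dots,b_r)^2=\sum_{i=1}^n\big\|\,[G[b_1],\dots,G[b_r]]^{(i)}\big\|^2.
\]
For fixed orthonormal $b_1,\dots,b_r$, the matrix in brackets is an $N\times tr$ Gaussian matrix. Each term then has expectation at most $(4d+1)/N\le5/n$. By concentration, $\mathcal M\le3$ except with probability $e^{-N/4}$. The orthonormal $r$-tuples have a $\frac12$-net in operator norm of size at most $5^{nr}$, and their convex hull is the unit ball of that norm. So it is likely that $\mathcal M\le6$ for all orthonormal $r$-tuples. This event does not involve $v$.

Given $v$, let $\hat v_i\in\R^d$ be a Euclidean unit vector in the direction of $v^{(i)}$. Let $\Phi(b)$ be the $n\times t$ matrix with rows $\hat v_i^TG[b]^{(i)}$. We view $\Phi$ as a linear map into matrices with the Frobenius norm. Let $V$ be spanned by its top right singular vectors $b_1,\dots,b_r$. Then $\sum_j\|\Phi(b_j)\|_F^2\le\mathcal M^2\le36$, so $\|\Phi(b)\|_F\le\delta|b|$ for $b\perp V$.

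Write $b_\om=\zeta\otimes a$ with $|\zeta|=1$, and let $a^\perp=a-\Pi_Va$. Then $\gamma_\om=\sqrt NG[a^\perp]\zeta+\sqrt NG[\Pi_Va]\zeta$. The first term contributes to $\av{\phi v\gamma_\om}$ at most
\[
N^{-1/2}\sum_i|v^{(i)}|\,\big|\hat v_i^TG[a^\perp]^{(i)}\big|\le\|v\|\,\|\Phi(a^\perp)\|_F\le\delta\|v\|
\]
in absolute value. The second term has norm at most $2\|\Pi_Va\|$. A union bound over $p$ and $\om$ completes the proof.
\end{proof}

\subsection{A positive vector cannot pass all the tests}

In the next lemma $w$ will be the error of the current estimate, and $h$ will be that estimate with its large blocks removed. Given $h$ and $p$, let $\cU$ be the set of the $O(1)$ vectors $h$, $B_l^Th$ and $B_l^T(ph)$, where $0\le l\le\eps^{-2}$.

\begin{lemma}\label{lem:main}
It is likely that there are no admissible pair $(s,p)$ and vectors $w,h\in\R^N$ that satisfy all of the following, with $\xi=w+h$ and $f=h/p$.
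\begin{enumerate}
\item[(i)] $\frac12\le\|w\|\le1$, $\|h\|^2\le1/\eps$, $h\ge0$, $q\xi\ge0$ and $(1-s)\xi=0$.
\item[(ii)] The numbers $\av{wh}$, $\av{wf}$, $\av{wq}$, $\av{\sigma h}$, $\av{\sigma hf}$, $\av{\sigma qf^2}$ are at most $\sqrt\delta$ in absolute value.
\item[(iii)] If the pair is not degenerate, then $|\av{\phi v\gamma_\om}|\le\sqrt\delta$ for all $v\in\cU$, all $|\om|\le J$ and all $\phi\in\cB$ with entries in $[-1,1]$.
\item[(iv)] $\|Aw\|\le4\sqrt\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By a union bound we may fix the pair. The symbol $\approx$ means equality up to $O(\sqrt\delta)$. The symbols $\lesssim$ and $\gtrsim$ mean inequality up to $O(\sqrt\delta)$ plus an \emph{absolute} constant times $\eps^2$.

\medskip\noindent\emph{Step 1: Gaussian comparison.} In the nondegenerate case, (iii) and the last relation in (\ref{eq:e}) give
\begin{equation}
\av{h\gamma_\om}\approx0\ \text{ and }\ \av{ph\gamma_\om}\approx0\ \text{ for all words},\qquad
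\av{\sigma h\gamma_\om}\approx0\ \text{ for }|\om|\le J.\label{eq:blind}
\end{equation}
For example, $\av{h\gamma_{\om l}}\approx\av{a(B_l^Th)\gamma_\om}\approx0$ when $|\om|=J$. Let $E$ and $G$ be the $N\times T$ matrices formed by all the $E_\om$ and all the $G_\om$. By (iv), (\ref{eq:chol}) and (\ref{eq:EL}), we have $\|A'w\|\le4\sqrt\delta$ and
\begin{equation}
N^{-1/2}\big|\sqrt\alpha E^Tw-G^Tw\big|\approx0.\label{eq:ker1}
\end{equation}

Let $\Omega$ be the set of $w$ that satisfy (\ref{eq:ker1}) and for which some $h$ satisfies (i), (ii) and, in the nondegenerate case, (\ref{eq:blind}), with the tolerances just obtained. This compact set is determined by $E$ and $G$. We condition on the revealed matrices and apply Theorem \ref{thm:gordon} to $A'$ and $\Pi\Omega$ with $t=5\sqrt\delta$. It is likely that $|g'|=\sqrt\alpha+O(\delta)$ and $\|(I-\Pi)g\|\le\delta$. So it suffices to show that, likely, no $w\in\Omega$ satisfies
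\begin{equation}
\sqrt\alpha\,\|\Pi w\|\le\av{gw}+O(\sqrt\delta).\label{eq:ker2}
\end{equation}

Put $P=\av{sp}+\eps$ and $Q=\av{sq}+\eps$, and note that $\av{(1-s)p}=\av{sq}-\av\sigma$. For a fixed unit vector $b\in\R^{T+1}$, the vector $\gamma=[\sqrt NG,g]\,b$ is standard normal. It is likely that, for all such $b$ at once,
\begin{equation}
\av{sp\gamma^2}\le P-\frac\eps2,\qquad\av{sq(\gamma-\tau)_+^2}\le\psi Q,\qquad\av{(1-s)p(\gamma-\tau)_+^2}\le\psi Q.\label{eq:lln}
\end{equation}
Indeed, the square root of each left side is $1$-Lipschitz in $\gamma$ for $\|\cdot\|$, each inequality holds in expectation with slack at least $\psi\eps/2$, and a $\delta$-net of the vectors $b$ has $e^{O_\delta(N/C)}$ points. The rest of the proof is deterministic. We assume (\ref{eq:e}) where it applies, (\ref{eq:lln}), and that some $w\in\Omega$ satisfies (\ref{eq:ker2}).

\medskip\noindent\emph{Step 2: splitting the error.} Put $z=\xi-f$. Since $s\xi=\xi$,
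\[
w=spz+q\xi-(1-s)h.
\]
Define $\cG v=(N^{-1/2}G^Tv,\av{gv})\in\R^{T+1}$, so that $b^T\cG v=\av{v\gamma}$. Put
\[
m=(N^{-1/2}E^Tw,\|\Pi w\|),\qquad X=\frac{\cG(q\xi)}{\sqrt Q},\qquad Y=-\frac{\cG((1-s)h)}{\sqrt Q},\qquad Z=\frac{\cG(spz)}{\sqrt P}.
\]
Then $|m|=\|w\|$. Relations (\ref{eq:ker1}) and (\ref{eq:ker2}) say that
\begin{equation}
\sqrt\alpha\,m\approx\sqrt PZ+\sqrt Q(X+Y)\label{eq:eq1}
\end{equation}
in norm on the first $T$ coordinates, with an upper bound on the last, nonnegative, coordinate of $m$.

By admissibility, $\av{sq}\approx\av s-\av{p^2}\le\av s-\av p^2\approx\av s(1-\av s)$. We have $P+cQ=\av s+\kappa\av{sq}+(1+c)\eps$, and $t+\kappa t(1-t)$ increases on $[0,1]$. So (\ref{eq:eps}) gives $P+cQ\le\alpha$. By the Cauchy--Schwarz inequality, for scalars or vectors $t,t'$,
\begin{equation}
\big|\sqrt P\,t+\sqrt Q\,t'\big|^2\le\alpha\big(|t|^2+|t'|^2/c\big).\label{eq:cs}
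\end{equation}

\medskip\noindent\emph{Step 3: the available width.} Put
\[
\cE_P=\av{spz^2},\qquad\cE_Q=\av{q\xi^2},\qquad\mu=\av{q\xi}/\sqrt Q.
\]
We have $\cE_P=\av{p\xi^2}-2\av{\xi h}+\av{shf}$, and $\av{shf}\approx\av{phf}=\av{h^2}$ by (ii). Hence
\begin{equation}
\cE_P+\cE_Q\approx\|w\|^2.\label{eq:energy}
\end{equation}
Using $1-s=q-\sigma$ and $qf=f-h$, condition (ii) shows that each of $\av{(1-s)pf^2}$, $\av{sqf^2}$ and $\av{q\xi f}$ is $\approx\av{qhf}$. Therefore
\begin{equation}
\cE_Q-\av{(1-s)pf^2}\approx\av{sq(\xi-f)^2}\ge0,\qquad\av{(1-s)pf}\approx\av{qh}\approx\sqrt Q\,\mu.\label{eq:f}
\end{equation}

Now we use the signs. Since $q\xi=sq\xi\ge0$, every $\gamma$ in (\ref{eq:lln}) satisfies
\[
\av{q\xi\gamma}\le\av{sq\xi(\gamma-\tau)_+}+\tau\av{q\xi}\le\sqrt Q\big(\sqrt{\psi\cE_Q}+\tau\mu\big).
\]
Maximizing over $b$ bounds $|X|$. Since $f\ge0$, the same argument with the weight $(1-s)p$ bounds $|Y|$. With (\ref{eq:f}) and the Cauchy--Schwarz inequality we get
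\begin{equation}
|X|^2,\ |Y|^2\lesssim\Big(\psi+\frac{\tau^2}\lambda\Big)(\cE_Q+\lambda\mu^2),\qquad|Z|^2\le\Big(1-\frac\eps4\Big)\cE_P.\label{eq:width}
\end{equation}
The bound on $Z$ comes from the first inequality in (\ref{eq:lln}) and $P\le2$.

\medskip\noindent\emph{Step 4: the width used up by the mean.} We claim that
\begin{equation}
\|w\|^2\lesssim|Z|^2+\frac1c\Big(4|X|^2+\frac43|Y|^2\Big)-\lambda\mu^2.\label{eq:claim}
\end{equation}
Without its last term, this follows from (\ref{eq:eq1}), (\ref{eq:cs}) and $|X+Y|^2\le4|X|^2+\frac43|Y|^2$. That settles the degenerate case. There $\sqrt Q\mu=\av{\sigma\xi}\le2\eps^2\cdot2\eps^{-1/2}$, so $\mu^2\le16\eps^2$.

In the nondegenerate case we regard the $b_\om$ as orthonormal vectors of $\R^{T+1}$. A subscript $\om$ denotes the component along $b_\om$, so $m_\om=\av{we_\om}$ and $X_\om=\av{q\xi\gamma_\om}/\sqrt Q$. Since $|m|\le1$, there is an $\ell\in\{1,\dots,\eps^{-2}\}$ such that the words ending in $\ell$ have $\sum m_\om^2\le\eps^2$. Call a word \emph{active} if all its letters are smaller than $\ell$. Let $W_j$ be the set of active words of length $j$, and put
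\[
S_0=\mu^2,\qquad S_j=\sum_{\om\in W_j}X_\om^2\quad(1\le j\le J).
\]

We have $\sigma\xi=q\xi$ and $\|\sigma_0\|^2\le\av{s\sigma}-\av{p\sigma}\le Q$. By (\ref{eq:e}), (ii) and (\ref{eq:blind}),
\[
m_{(0)}\approx\frac{\av{w\sigma}}{\|\sigma_0\|}\approx\frac{\sqrt Q}{\|\sigma_0\|}\,\mu,\qquad
m_{\om0}\approx\frac{\av{w\sigma\gamma_\om}}{\|\sigma_0\|}\approx\frac{\sqrt Q}{\|\sigma_0\|}X_\om\quad(|\om|\le J).
\]
Telescoping in the last letter, and using the choice of $\ell$, we obtain
\begin{equation}
\sum_{\om\in W_j}\big(m_\om^2-m_{\om^+}^2\big)\gtrsim S_{j-1}\qquad(1\le j\le J+1).\label{eq:tel}
\end{equation}
For active $\om$ there is a second expression for $\sqrt\alpha\,m_\om\approx\av{w\gamma_\om}$. From $w=pw+q\xi-qh$, (\ref{eq:e}) and (\ref{eq:blind}),
\begin{equation}
\sqrt\alpha\,m_\om\approx\|p\|\,m_{\om^+}+\sqrt QX_\om,\qquad\text{where }\|p\|^2=\av{sp}-\av{\sigma p}\le P.\label{eq:eq2}
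\end{equation}
We now bound $|m|^2$ in three parts.

\emph{Active words of length $j\le J$.} By (\ref{eq:eq2}) and (\ref{eq:cs}), $m_\om^2-m_{\om^+}^2\lesssim X_\om^2/c$. With (\ref{eq:tel}) this gives $S_j\gtrsim cS_{j-1}$, and so
\begin{equation}
S_j\gtrsim c^j\mu^2.\label{eq:growth}
\end{equation}
(Here and below, the inequalities for a single word have error $O(\sqrt\delta)$ only, so they can be summed over words.) Also $Y_\om\approx0$, by (\ref{eq:blind}) and $1-s=1-p-\sigma$. So (\ref{eq:eq1}) and (\ref{eq:cs}) give
\begin{equation}
\sum_{W_j}m_\om^2\lesssim\sum_{W_j}Z_\om^2+\frac{S_j}c=\sum_{W_j}\Big(Z_\om^2+\frac4cX_\om^2\Big)-\frac3cS_j.\label{eq:low}
\end{equation}

\emph{Active words of length $J+1$.} Average (\ref{eq:eq1}) and (\ref{eq:eq2}) with weights $\frac13$ and $\frac23$. By (\ref{eq:cs}) and convexity,
\[
3m_\om^2\lesssim Z_\om^2+2m_{\om^+}^2+\frac3c\Big(X_\om+\frac{Y_\om}3\Big)^2\le Z_\om^2+2m_{\om^+}^2+\frac1c\Big(4X_\om^2+\frac43Y_\om^2\Big).
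\]
Summing and using (\ref{eq:tel}),
\begin{equation}
\sum_{W_{J+1}}m_\om^2\lesssim\sum_{W_{J+1}}\Big(Z_\om^2+\frac4cX_\om^2+\frac4{3c}Y_\om^2\Big)-2S_J.\label{eq:top}
\end{equation}

\emph{The remaining directions.} Let a star denote the projection onto the orthogonal complement of the active $b_\om$. This complement contains the last coordinate axis. By (\ref{eq:eq1}) and (\ref{eq:cs}),
\begin{equation}
|m_*|^2\lesssim|Z_*|^2+\frac4c|X_*|^2+\frac4{3c}|Y_*|^2.\label{eq:rest}
\end{equation}

Add (\ref{eq:low}) for $1\le j\le J$, (\ref{eq:top}) and (\ref{eq:rest}). By (\ref{eq:growth}) and (\ref{eq:par}), $\frac3c\sum_{j=1}^JS_j+2S_J\gtrsim\lambda\mu^2$. This proves (\ref{eq:claim}).

\medskip\noindent\emph{Step 5: the contradiction.} Insert (\ref{eq:width}) into (\ref{eq:claim}). Since $\theta<0.99\le1-\eps/4$,
\[
\|w\|^2\lesssim\Big(1-\frac\eps4\Big)\cE_P+\theta(\cE_Q+\lambda\mu^2)-\lambda\mu^2\le\Big(1-\frac\eps4\Big)(\cE_P+\cE_Q).
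\]
By (\ref{eq:energy}) and $\|w\|\ge\frac12$, this gives $\eps/16\le C_0\eps^2+O(\sqrt\delta)$ with an absolute constant $C_0$. That is false once $\eps$, and then $\delta$, are small enough.
\end{proof}

\subsection{The decoder}

From now on we assume that $\|A\|\le3$ and that the events of Lemmas \ref{lem:rip}, \ref{lem:rank} and \ref{lem:main} hold. None of them involves $x$. We allow noise, so $y=Ax+\eta$ with $x\in\Sigma$ and $\eta$ arbitrary.

\begin{lemma}\label{lem:dir}
Given $y$, a vector $u\ge0$ and $\rho>0$, one can compute a list of $O_\delta(1)$ unit vectors with the following property. If $\rho/2\le\|x-u\|\le\rho$ and $\|\eta\|\le\delta\rho$, then $\av{v(x-u)}\ge\delta\rho$ for some $v$ in the list.
\end{lemma}

\begin{proof}
Rescale so that $\rho=1$. Let $H$ be the set of blocks on which the average of $u^2$ exceeds $1/\eps$. Let $h$ equal $0$ on $H$ and $u$ elsewhere. For $p\in\cP$ let $\cV(p)\subset\cB$ be spanned by
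\begin{itemize}
\item the vectors $\mathbf 1$, $p$, $\Pi_\cB h$, $\Pi_\cB(hf)$ and $\Pi_\cB(qf^2)$, where $f=h/p$ and $q=1-p$;
\item the subspaces of Lemma \ref{lem:rank} for all $v\in\cU$ and $|\om|\le J$.
\end{itemize}
Its dimension is $O_\delta(1)$. A \emph{successor} of $p$ is obtained by adding an element of a $\frac\delta2$-net of the unit ball of $\cV(p)$, clipping the entries to $[\eps,1]$, setting them to $1$ on $H$, and rounding to $\Gamma^{-1}\mathbb Z$. Starting from $p=\mathbf 1$, generate all sequences of at most $2/\delta^2$ successors. For each $p$ so obtained, list the vectors $\pm h$, $\pm f$ and $\pm q$. List also $A^T(y-Au)$. Discard zero vectors and normalize the others.

Put $w=x-u$. Let $s$ equal $1$ on $H$ and on the nonzero blocks of $x$, and $\eps$ elsewhere. On zero blocks of $x$ we have $u=-w$, so at most $\eps n$ of them belong to $H$. Thus $\av s\le\beta'$.

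If $\|\Pi_{\cV(p)}(s-p)\|>\delta$, then adding the net point nearest to this projection lowers $\|s-p\|^2$ by at least $\frac34\delta^2$. Clipping and resetting do not increase $\|s-p\|^2$, and rounding adds at most $3/\Gamma\le\delta^2/4$. Initially $\|s-p\|^2\le1$. So some generated $p$ satisfies
\begin{equation}
\|\Pi_{\cV(p)}\sigma\|\le\delta.\label{eq:cal}
\end{equation}

We check the conditions of Lemma \ref{lem:main} for this $p$, assuming that no listed vector works. The pair $(s,p)$ is admissible by (\ref{eq:cal}). Condition (i) holds because $s=p=1$ on $H$ and $\xi=x$ outside $H$. The first three numbers in (ii) are $O(\delta)$ by assumption. The other three are $O(\delta)$ by (\ref{eq:cal}), since the block averages of $h$, $hf$ and $qf^2$ are at most $\eps^{-3}$. In the nondegenerate case, every subspace $V$ taken from Lemma \ref{lem:rank} has $\|\Pi_Va\|=\|\Pi_V\sigma\|/\|\sigma_0\|\le\delta/\eps^2$. So the numbers in (iii) are $O(\delta)$ as well. Finally,
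\[
\|Aw\|^2\le\av{w\,A^T(y-Au)}+\|Aw\|\,\|\eta\|\le10\delta+3\delta,
\]
which gives (iv). For small $\delta$ this contradicts Lemma \ref{lem:main}.
\end{proof}

Put $\chi=c_0/12$ and $i_0=\lceil\log_2(4/\chi)\rceil$. The decoder starts from $x_0=0$. One \emph{round} maps $x_t\in\Sigma$ to $x_{t+1}\in\Sigma$ as follows.
\begin{enumerate}
\item Let $\rho_t=\|y-Ax_t\|$. If $\rho_t=0$, put $x_{t+1}=x_t$.
\item Otherwise, starting from $u=x_t$, apply in all possible ways at most $\lceil2\delta^{-2}\log(1/\chi)\rceil$ moves $u\mapsto(u+\delta\rho v)_+$. Here $\rho=2^i\rho_t$ with $|i|\le i_0$, and $v$ is in the list of Lemma \ref{lem:dir} for $u$ and $\rho$. All resulting vectors, including $x_t$, are \emph{candidates}.
\item Add one more candidate, the least squares solution of $Au=y$ on a set of $k$ blocks that contains the support of $x_t$.
\item Replace each candidate $u$ by a nearest point of $\Sigma$, that is, keep the $k$ largest blocks of $u_+$. Let $x_{t+1}$ be the result with the smallest residual.
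\end{enumerate}
We count operations on real numbers and charge $O(N^3)$ for a singular value decomposition. A round then costs $O_\delta(N^3)$. The preceding lemmas combine into our main theorem.

\begin{theorem}[Strong threshold]\label{thm:main}
Let $J\in\{1,2,3\}$, with $\kappa=\frac14,\frac1{25},0$ respectively. Let $0<\beta<\alpha\le1$ satisfy
\[
\alpha>\beta+\kappa\,\beta(1-\beta).
\]
There is a constant $C=C(\alpha,\beta)$ with the following property. Let $n\ge2$, $d\ge Cn^{J-1}$, $1\le k\le\beta n$ and $\alpha N\le M\le N$, and let $A$ be an $M\times N$ Gaussian matrix. With probability at least $1-e^{-n}$, the deterministic decoder above, given $A$ and $y=Ax+\eta$, satisfies the following simultaneously for all $x\in\Sigma$ and all $\eta\in\R^M$.
\begin{enumerate}
\item Each round takes at most $CN^3$ operations, and $\|x_t-x\|_2\le2^{-t}\|x\|_2+C\|\eta\|_2$.
\item If $\eta=0$, then $x_t=x$ for all $t\ge Ck\log(2k)$.
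\end{enumerate}
\end{theorem}

\begin{proof}
The events that we assumed are likely. Dropping the spare rows does not increase $\|\eta\|_2$. Put $\Delta_t=\|x_t-x\|$. If $\rho_t=0$, then $\Delta_t\le\|\eta\|/c_0$ by Lemma \ref{lem:rip} and the iterates stay fixed. So assume $\rho_t>0$.

We claim that some candidate satisfies
\begin{equation}
\|u-x\|\le\chi\Delta_t+O_\delta(\|\eta\|).\label{eq:cand}
\end{equation}
If $\|\eta\|>c_0\Delta_t/2$, take $u=x_t$. Otherwise $c_0\Delta_t/2\le\rho_t\le4\Delta_t$. As long as $\max(\chi\Delta_t,\|\eta\|/\delta)<\|u-x\|\le\Delta_t$, one of the allowed values of $\rho$ satisfies the hypotheses of Lemma \ref{lem:dir}. The corresponding move lowers $\|u-x\|^2$ by at least $\delta^2\rho^2\ge\delta^2\|u-x\|^2$, because taking the positive part does not increase the distance to $x\geq0$. The allowed number of moves therefore suffices for (\ref{eq:cand}).

A nearest point of $\Sigma$ to $u$ is within $2\|u-x\|$ of $x$. So, by Lemma \ref{lem:rip}, every candidate $u$ gives
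\begin{equation}
c_0\Delta_{t+1}\le\|y-Ax_{t+1}\|+\|\eta\|\le6\|u-x\|+2\|\eta\|.\label{eq:sel}
\end{equation}
With (\ref{eq:cand}) this yields $\Delta_{t+1}\le\Delta_t/2+O_\delta(\|\eta\|)$, which proves the first part.

For the second part we count rounds in the spirit of \cite{NT}. Let $\eta=0$, and let $\nu_t\le\Delta_t$ be the norm of the part of $x$ outside the $k$ blocks used in step 3. By Lemma \ref{lem:rip}, the columns of $A$ in those blocks have smallest singular value at least $c_0$. So the least squares candidate is within $(1+3/c_0)\nu_t$ of $x$, and (\ref{eq:sel}) gives $\Delta_{t+1}=O(\nu_t)$. In particular $x_{t+1}=x$ if $\nu_t=0$, and in general $\nu_{t+j}=O(2^{-j}\nu_t)$. The largest block of $x$ missed in round $t$ has norm at least $\nu_t/\sqrt k$. After $O(\log 2k)$ further rounds, every missed block is therefore strictly smaller than that one. This can happen at most $k$ times.
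\end{proof}

\noindent\textbf{Remark:} Since the full matrix has norm at most $3$ on a likely event, the distance from $x$ to $\Sigma$ can be treated as noise. The first part of the theorem thus holds for every $x\in\R^N$, with an additional error of a constant times $\min_{x'\in\Sigma}\|x-x'\|_2$.

\subsection{$d\to\infty$ -- strong threshold}

\begin{corollary}\label{cor}
Fix $0<\beta<1$ and let $k=\beta n$.
\begin{enumerate}
\item Let $d$ be a sufficiently large constant, independent of $n$. Then there are values $\alpha<\alpha_w$ at which all of $\Sigma$ is recovered in polynomial time, with probability at least $1-e^{-n}$.
\item Let $d/n^2\to\infty$ and $n\to\infty$. Then the strong threshold of polynomial-time recovery is exactly $\alpha=\beta$, and it equals the threshold of recovery with unlimited computation and known support.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part fix $\alpha$ strictly between $\beta+\frac14\beta(1-\beta)$ and $\lim_{d\to\infty}\alpha_w=\beta+\frac12\beta(1-\beta)$, and apply Theorem \ref{thm:main} with $J=1$. For the second, the case $J=3$ gives recovery for every $\alpha>\beta$. If $\alpha<\beta$, then any $k$ blocks support a nonzero vector $w$ in the kernel of $A$. If $x\in\Sigma$ is strictly positive on these blocks and $t$ is small, then $x$ and $x+tw$ lie in $\Sigma$ and have the same support and the same measurements.
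\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that all nonnegative block-sparse vectors can be recovered, stably and in polynomial time, from fewer Gaussian measurements than the program (\ref{eq:l21}) needs for a single one. With blocks of large constant length, fewer than $\frac54K$ measurements suffice. With blocks of length $Cn^2$, any fixed ratio $M/K>1$ suffices, which is optimal.

The result is theoretical. The constant in the running time comes from enumerating nets and is very large, and we do not propose the decoder for practical use. We also have not proved that $\alpha>\beta$ suffices when $d$ is independent of $n$. In that regime the best strong threshold of an efficient decoder, as $d\to\infty$, lies between $\beta$ and $\beta+\frac14\beta(1-\beta)$, and its exact value is open.

\end{document}
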